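# Meta-PAC Prediction Sets Beyond One Threshold: The Possible Gain and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-PAC prediction set has coverage $1-\varepsilon$ on a $1-\alpha$ fraction of future tasks, with confidence $1-\delta$. Park, Dobriban, Lee and Bastani construct such sets by calibrating one threshold. We determine how much richer families of sets can gain, and how many calibration tasks they cost. The competitor is a set held to the stricter error level $(1-\gamma)\varepsilon$. Even with the Bayes score and unlimited data, one threshold can lose a factor $\Theta(\gamma^{-1}(\alpha^{-1}+\varepsilon^{-1}))$ in size, and no more. To come within $\eta$ of the best normalized size in a family of VC dimension $d$, the minimax number of tasks is
$$
\Theta\!\left(\frac1\alpha\left(d\log\frac1{\eta+\alpha\varepsilon\gamma}+\log\frac1\delta\right)\right).
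$$
The lower bound holds for every estimator, even one that sees each calibration task exactly. The matching algorithm shows that any fixed size tolerance $\eta>0$ removes all dependence on $\varepsilon$ and $\gamma$. No estimator confined to the family can do this.

## 1 Introduction

A model deployed across many hospitals should report its uncertainty reliably in nearly every hospital. Park et al. [1] formalize this requirement as the *meta-PAC* guarantee. Their algorithm, Meta-PS, takes a score function that adapts to a new task from a few examples, and calibrates one threshold for it on earlier tasks. It needs only on the order of $\log(1/\delta)/\alpha$ tasks, however small the miscoverage level $\varepsilon$ is. This is valuable because recruiting a hospital is much harder than labeling another record.

We ask how far this result can be improved by giving up the single threshold. In one population, thresholding the true label probabilities already gives the smallest sets [6]. Under the meta-PAC requirement this fails, because it matters how the errors are divided among tasks. For example, a difficult case concentrated in a few hospitals may have to be covered, while an equally difficult case spread over all hospitals can be ignored. We show that the resulting loss is polynomial in $1/\alpha$ and $1/\varepsilon$, and we find its exact order.

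The remedy is to calibrate a richer family, such as one threshold per patient group. Our main result gives the number of tasks this requires, up to constant factors. If we insist on matching the best size in the family, then already a threshold with an intercept and a slope forces the number of tasks to grow as $\varepsilon\to0$. If we tolerate a small excess size, this growth can be removed for every VC family.

## 2 Related Work

**Prediction sets over many tasks.** Training-conditional coverage in one population is studied in [2]. Coverage for new tasks or groups is studied in [1, 3, 4, 5]. These works establish validity, and [5] also proves consistency. They do not give the number of tasks needed to compete in size with a multi-parameter family.

**Small prediction sets.** Size minimization over general families is studied for one population in [7, 8, 9, 10]. The comparison with a competitor held to a slightly stricter coverage level follows [9]. Our constraint is a quantile of the error over tasks, and its complexity is not bounded by the VC dimension alone.

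**Domain generalization.** The closest bounds are due to Dwork, Hu and Shao [11], who learn classifiers that have low error on most domains. They show that their domain shattering dimension is $O(d\log(1/\text{margin}))$, that this is tight, and that it determines the number of domains up to a squared logarithm. Our margin is $\gamma\varepsilon$, so their approach gives $\widetilde O(d\log(1/(\gamma\varepsilon))/\alpha)$ tasks. We obtain the exact order for prediction sets, and for fixed $\eta>0$ our bound does not depend on the margin.

**Bagging and other techniques.** Montasser [12] and Hanneke and Shaeiri [13] use leave-one-out arguments to learn VC classes under adversarial perturbations. As in [12], we vote over empirical risk minimizers on random subsamples. In their problem a failure is witnessed by a single point, which corresponds to $\varepsilon=0$, and there is no size objective. Here a majority vote can double both the error and the size, so we need a different vote.

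We borrow the conversion from leave-one-out to high-probability bounds from [14], the use of moments of the failure probability from [15], and truncated weights from knapsack-cover inequalities [16]. One lower-bound instance adapts the coupon-collector argument for proper learning [17].

## 3 Background

### 3.1 Meta Learning

Let $\mathcal X$ and $\mathcal Y$ be sets of inputs and labels. We take them finite to avoid questions of measurability. No bound depends on their cardinalities.

A task $\theta\sim p_\pi$ specifies a distribution $p_\theta$ on $\mathcal X\times\mathcal Y$ and comes with an adaptation set $A\sim p_\theta^t$. The case $t=0$ is learning without adaptation. We observe $N$ independent calibration tasks, each with an adaptation set and $n$ further independent examples.

### 3.2 Meta-PAC Prediction Sets

Let $\mathcal W=(\mathcal X\times\mathcal Y)^t\times\mathcal X\times\mathcal Y$. A prediction set is a subset $G\subseteq\mathcal W$, which predicts $G^A(x)=\{y:(A,x,y)\in G\}$. Its error is
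$$
\operatorname{err}_{\theta,A}(G)=\mathbb P_{(X,Y)\sim p_\theta}\{Y\notin G^A(X)\}.
$$

**Definition 1.** A set $G$ is *$(\varepsilon,\alpha)$-correct* if $\mathbb P_{\theta,A}\{\operatorname{err}_{\theta,A}(G)>\varepsilon\}\le\alpha$. An estimator is *$(\varepsilon,\alpha,\delta)$-meta-PAC* if its output is $(\varepsilon,\alpha)$-correct with probability at least $1-\delta$.

Park et al. [1] achieve this with threshold sets $\{w:f(w)\ge\tau\}$ of a given score $f$.

## 4 Meta-PAC Prediction Sets Beyond One Threshold

### 4.1 Setup and Problem

**Setup.** The normalized size of $G$ is $\mu(G)=\mathbb E|G^A(X)|/|\mathcal Y|$, where $(A,X)$ follows a known reference distribution. Thus $\mu$ is a probability measure on $\mathcal W$. Throughout,
$$
\varepsilon,\delta\in(0,\tfrac14],\qquad \alpha\in(0,\tfrac18],\qquad \gamma\in(0,\tfrac12],\qquad \eta\in[0,\tfrac14],\qquad d\ge1.
$$
We fix any constant $\beta\in(0,1)$. The letter $C$ denotes constants that depend only on $\beta$.

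**Problem.** For a family $\mathcal F$ of prediction sets, define
$$
\mathrm{OPT}(\mathcal F)=\min\{\mu(F):F\in\mathcal F\text{ is }((1-\gamma)\varepsilon,(1-\beta)\alpha)\text{-correct}\},
$$
with value $1$ if no member qualifies.

**Definition 2.** An estimator is *$\eta$-efficient for $\mathcal F$* if, for every $p_\pi$, with probability at least $1-\delta$ its output $G$ is $(\varepsilon,\alpha)$-correct and satisfies $\mu(G)\le\mathrm{OPT}(\mathcal F)+\eta$.

Such an estimator is meta-PAC. It may be randomized, and its output need not belong to $\mathcal F$.

### 4.2 Algorithm

We represent calibration task $i$ by the empirical distribution $P_i$ of its $n$ triples $(A_i,X_{ij},Y_{ij})$. Define
$$
\bar\varepsilon=(1-\gamma/2)\varepsilon,\qquad \ell(G,P)=\mathbf 1\{P(G^c)>\bar\varepsilon\},\qquad L(G)=\mathbb E\,\ell(G,P_1).
$$
Enlarging $G$ never increases $\ell(G,P)$. Set
$$
\xi=\frac\beta{20},\qquad r=\lceil1/\xi\rceil+1,\qquad \rho=\frac{\xi\eta}{12r},\qquad \kappa_j=\rho\,4^{-j-1}.
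$$
When $\eta>0$, let $\Pi_0,\Pi_1,\dots$ be partitions of $\mathcal F$ into as few cells as possible, subject to the following bounds on diameter under $\mu(F\triangle F')$. Cells of $\Pi_0$ have diameter at most $\rho$, and cells of $\Pi_j$, $j\ge1$, have diameter at most $\rho2^{-j}\kappa_j$. Write $\Pi_j(F)$ for the cell containing $F$.

**Procedure Vote**$(\mathcal C;P_1,\dots,P_k)$, for a cell $\mathcal C\in\Pi_0$.

1. For each $I\subseteq[k]$, let $H_I\in\mathcal C$ minimize $\sum_{i\in I}\ell(H,P_i)$. Break ties by a fixed order on $\mathcal F$.
2. Draw $J\subseteq[k]$ uniformly. With $I$ also uniform, set for each $j\ge1$
$$
V_j=\big\{w:\mathbb P_I\{w\in H_I\mid H_I\in\Pi_j(H_J)\}\ge\kappa_j\big\}.
$$
3. Let $Z$ contain each $w\in\mathcal W$ independently with probability $\rho$.
4. Return $Z\cup\bigcup_{j\ge1}V_j$.

**Algorithm 1**, on $N=3m$ tasks.

1. *Candidates.* If $\eta\le\alpha\varepsilon\gamma$, let $\mathcal G=\mathcal F$. Otherwise start with $\mathcal G=\emptyset$, and repeat the following $\lceil4\xi^{-1}\ln(8/\delta)\rceil$ times for each $\mathcal C\in\Pi_0$. Draw $k$ uniformly from $\{m+1,\dots,2m\}$, and add to $\mathcal G$ the union of $r$ independent runs of Vote$(\mathcal C;P_1,\dots,P_{k-1})$.
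2. *Calibration.* A candidate passes if its average loss on $P_{2m+1},\dots,P_{3m}$ is at most $(1-2\xi)\alpha$. Return the smallest passing candidate, or $\mathcal W$ if none passes.

### 4.3 Theory

The first result measures what one threshold can lose (see Appendix A for a proof). Here the reference distribution is the true law of $(A,X)$, and $f(A,x,y)=\mathbb P\{Y=y\mid A,X=x\}$ is the Bayes score.

**Theorem 1.** *Let $\Lambda=\gamma^{-1}(\alpha^{-1}+\varepsilon^{-1})$.*

*(a) For every $p_\pi$, some threshold set of $f$ is $(\varepsilon,\alpha)$-correct and has size at most $(1+\Lambda/\beta)\,\mathrm{OPT}(2^{\mathcal W})$.*

*(b) For every $t\ge0$ there is an instance in which every $(\varepsilon,\alpha)$-correct $G$, with $G^A(x)$ determined by the vector $f(A,x,\cdot)$, has size at least $\frac{1-\beta}{72}\Lambda\cdot\mathrm{OPT}(2^{\mathcal W})$. The competitor that achieves this gain uses only two thresholds.*

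Part (b) applies to Meta-PS with any score computed from the Bayes probabilities, and with any amount of data. The next two results give the cost of using richer families (see Appendices B and C for proofs).

**Theorem 2.** *There are universal constants $c,c_0>0$ such that the following holds whenever $\alpha\le1/128$ and $\eta+\alpha\varepsilon\gamma\le c_0$. There is a family of VC dimension at most $d$, with $t=0$ and $|\mathcal X|=1$, for which every $\eta$-efficient estimator needs*
$$
N\ge\frac c\alpha\left(d\ln\frac1{\eta+\alpha\varepsilon\gamma}+\ln\frac1\delta\right).
$$
*This holds even if the estimator is given $p_{\theta_1},\dots,p_{\theta_N}$ exactly.*

**Theorem 3.** *For every $t$, every $\mu$ and every $\mathcal F$ of VC dimension at most $d$, Algorithm 1 is $\eta$-efficient with*
$$
N\le\frac C\alpha\left(d\ln\frac1{\eta+\alpha\varepsilon\gamma}+\ln\frac1\delta\right),\qquad n=\left\lceil\frac{8}{\gamma^2\varepsilon}\ln\frac1{\xi\alpha}\right\rceil .
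$$

Intuitively, the sets in one cell nearly coincide under $\mu$. We can therefore keep every point that even a small minority of them contains, at almost no cost in size. The random set $Z$ takes care of tasks that need only a small, diffuse part of the remaining points. On every other failing task, a successful set must look very different from a typical voter. This supplies a margin that depends on $\eta$ and not on $\gamma\varepsilon$.

Leaving $\mathcal F$ is necessary. In the two families behind the first term of Theorem 2, all members have the same size. An estimator that returns a member of these families therefore obeys that bound with $\eta=0$, whatever tolerance it is allowed.

## 5 Examples

### 5.1 Two Inputs with the Same Posterior

**Setup.** Let $K=\lceil1/(\alpha\gamma\varepsilon)\rceil$ and $\mathcal Y=[K^2]$. There are four inputs. In every task, the label is $1$ at $x_0$, uniform on $[K]$ at $x_a$ and $x_b$, and uniform on $[K^2]$ at $x_c$. The tasks differ only in their input distributions, shown below with the remaining mass on $x_0$.

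| Task | Probability | $x_a$ | $x_b$ | $x_c$ |
|---|---|---|---|---|
| 1 | $2\alpha$ | $4\gamma\varepsilon$ | $0$ | $(1-\gamma)\varepsilon$ |
| 2 | $(1-\beta)\alpha$ | $0$ | $1$ | $0$ |
| 3 | the rest, at least $1/2$ | $0$ | $\varepsilon/2$ | $0$ |

**Results.** A good set covers $x_a$ and ignores the much more frequent $x_b$. The Bayes score cannot distinguish the two, which yields Theorem 1(b).

### 5.2 Hidden Absent Labels

**Setup.** Let $K\le\min\{1/(4\eta),1/(64\alpha\varepsilon)\}$ be an integer, $\mathcal Y=\{0\}\cup[Kd]$, and
$$
\mathcal F=\{\mathcal Y\setminus T:T\subseteq[Kd],\ |T|=d\}.
$$
One such $T$ is hidden. A task $\theta$ contains each element of $[Kd]\setminus T$ independently with probability $q=16\alpha/d$, and $p_\theta$ is uniform on $\{0\}\cup\theta$.

**Results.** For $K\ge1024$, every $\eta$-efficient estimator needs $N>d\ln K/(64\alpha)$.

For $d=1$ we have $\mathcal Y\setminus\{j\}=\{y:y^2\ge2jy-j^2+\frac12\}$. Enlarging a family can only lower OPT. The bound therefore holds for the two-parameter family $\{y:f(y)\ge\tau_0+\tau_1y\}$ with $f(y)=y^2$.

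### 5.3 Hidden Common Labels

**Setup.** Let $K\le\min\{1/(4\eta),1/(2\gamma)\}$ be an integer. The labels are $0$ together with $d$ disjoint blocks of $K$ labels. A member of $\mathcal F$ consists of $0$ and one label from each block. One member $F^*$ is hidden.

With probability $1-64\alpha$, a task is the point mass at $0$. Otherwise it chooses a uniform block and a subset $\theta$ of that block. The subset contains the hidden label, and each other label independently with probability $1/2$. Then $p_\theta$ spreads mass $(1+\gamma)\varepsilon$ evenly over $\theta$ and puts the rest on $0$.

**Results.** For $K\ge1024$, every $\eta$-efficient estimator needs $N>d\log_2K/(4096\alpha)$.

## 6 Conclusion

Calibrating one threshold can make meta-PAC sets polynomially larger than necessary. Competing with a family of VC dimension $d$ costs $\Theta(\alpha^{-1}d\log(1/(\eta+\alpha\varepsilon\gamma)))$ further tasks in the worst case.

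There are several limitations. Algorithm 1 takes exponential time and assumes that the size measure is known. We treat $\beta$ as a constant and do not claim that $n$ is optimal. Theorem 2 is proved without adaptation and, as in [1], for sets that use no extra randomness at test time. Large adaptation sets may make particular families easier.

## References

[1] S. Park, E. Dobriban, I. Lee, O. Bastani. PAC prediction sets for meta-learning. NeurIPS, 2022.

[2] V. Vovk. Conditional validity of inductive conformal predictors. Machine Learning, 2013.

[3] A. Fisch, T. Schuster, T. Jaakkola, R. Barzilay. Few-shot conformal prediction with auxiliary tasks. ICML, 2021.

[4] Y. Lee, R. F. Barber, R. Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342.

[5] J. Duchi, S. Gupta, K. Jiang, P. Sur. Predictive inference in multi-environment scenarios. arXiv:2403.16336.

[6] M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. JASA, 2019.

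[7] C. Scott, R. Nowak. Learning minimum volume sets. JMLR, 2006.

[8] Y. Bai, S. Mei, H. Wang, Y. Zhou, C. Xiong. Efficient and differentiable conformal prediction with general function classes. ICLR, 2022.

[9] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.

[10] L. Lützow, S. Garatti, M. Campi, L. Lindemann, M. Althoff. Multi-variable conformal prediction. arXiv:2605.12341.

[11] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704.

[12] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[13] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[14] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

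[15] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.

[16] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.

[17] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

## A Proof of Theorem 1

**Part (a).** Let $p$ be the law of $(A,X,Y)$ averaged over tasks. Its density with respect to $\mu$ is $|\mathcal Y|f$. Let $F^*$ attain $s=\mathrm{OPT}(2^{\mathcal W})$. Then $p(\mathcal W\setminus F^*)\le\alpha+\varepsilon<1$, so $s>0$.

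Put $\lambda=\beta\gamma\alpha\varepsilon/s$ and $G=\{|\mathcal Y|f\ge\lambda\}$. Then $p(F^*\setminus G)\le\lambda s=\beta\gamma\alpha\varepsilon$. By Markov's inequality, the conditional probability of $F^*\setminus G$ given $(\theta,A)$ exceeds $\gamma\varepsilon$ with probability at most $\beta\alpha$. Hence $G$ is $(\varepsilon,\alpha)$-correct. Moreover,
$$
\mu(G)\le s+p(G\setminus F^*)/\lambda\le s+(\alpha+\varepsilon)/\lambda=(1+\Lambda/\beta)s.
$$

**Part (b).** Take the instance of Section 5.1. There $f$ does not depend on $A$, because the law of $Y$ given $X$ is the same in all tasks.

Use threshold $1$ at $x_b$ and threshold $1/K$ elsewhere. This predicts $\{1\}$ at $x_0$, $[K]$ at $x_a$, and nothing at $x_b$ or $x_c$. The three errors are $(1-\gamma)\varepsilon$, $1$ and $\varepsilon/2$, so this set qualifies for OPT. Its expected cardinality is at most $1+8\alpha\gamma\varepsilon K\le9\alpha\gamma\varepsilon K$.

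A set $G$ as in the statement ignores $A$ and has $G(x_a)=G(x_b)$. Its error on task 1 must be at most $\varepsilon$, so it covers mass at least $3\gamma\varepsilon$ at $x_a$ and $x_c$ together. Thus $|G(x_a)|\ge K/2$ or $|G(x_c)|\ge\gamma K^2$.

In the first case, $x_b$ contributes at least $\frac K2((1-\beta)\alpha+\varepsilon/4)$ to the expected cardinality. In the second, $x_c$ contributes at least $\alpha\varepsilon\gamma K^2\ge K$. Both quantities are at least $(1-\beta)(\alpha+\varepsilon)K/8$. Dividing by $9\alpha\gamma\varepsilon K$ gives the claim. ∎

## B Proof of Theorem 2

We first prove the bounds stated in Sections 5.2 and 5.3. In each, we draw the hidden object uniformly and show that the estimator fails with probability at least $1/2>\delta$. In both instances $\eta|\mathcal Y|\le2\eta Kd\le d/2$. We use the elementary bound
$$
\mathbb E\frac1{1+\mathrm{Bin}(k,p)}=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\frac1{(k+1)p}.\tag{1}
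$$

**Hidden absent labels.** Suppose $N\le d\ln K/(64\alpha)=\ln K/(4q)$. Then $(1-q)^N\ge e^{-2qN}\ge K^{-1/2}$.

Let $R\subseteq[Kd]$ be the labels that occur in no calibration task. All $d$-subsets of $R$ have the same likelihood, so given the tasks, $T$ is uniform among them. Also $|R|-d\sim\mathrm{Bin}((K-1)d,(1-q)^N)$. By (1),
$$
\mathbb E[d/|R|]\le\sqrt K/(K-1)\le1/16.
$$

Let $G$ be the output and $O=\mathcal Y\setminus G$. Given the tasks and the estimator's randomness, each label lies in $T$ with probability at most $d/|R|$. By Markov's inequality, with probability at least $7/8$, either $O=\emptyset$ or $|O\setminus T|>|O|/2$. We show that the estimator fails on this event.

The set $\mathcal Y\setminus T$ has zero error on all tasks. The size requirement therefore forces $|O|\ge d/2$, and hence $|O\setminus T|>d/4$. The support of a new task then meets $O\setminus T$ with probability at least $1-e^{-qd/4}=1-e^{-4\alpha}\ge3\alpha$.

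Condition on the smallest element of $O\setminus T$ in that support. The expected number of other elements of $\theta$ is at most $qKd\le1/(4\varepsilon)$. So with conditional probability at least $1/2$, the support has fewer than $2+1/(2\varepsilon)\le1/\varepsilon$ labels. In that case the error of $G$ exceeds $\varepsilon$. This happens on at least a $3\alpha/2$ fraction of tasks, so $G$ is not $(\varepsilon,\alpha)$-correct.

**Hidden common labels.** Suppose $N\le d\log_2K/(4096\alpha)$. On every task, $F^*$ has error at most $(1+\gamma)(1-1/K)\varepsilon\le(1-\gamma)\varepsilon$. A successful output $G$ must therefore contain at most $3d/2+1$ labels, and one of them must be $0$. Call a block *light* if $G$ has at most three labels in it. For a successful $G$, at least $d/2$ blocks are light.

Let $N_b$ count the calibration tasks from block $b$. Let $R_b$ be the intersection of their sets $\theta$, or the whole block if $N_b=0$. Given the tasks, the hidden label of the block is uniform on $R_b$. Given $N_b$, we have $|R_b|-1\sim\mathrm{Bin}(K-1,2^{-N_b})$.

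Since $\mathbb EN_b\le(\log_2K)/64$, the event $N_b>\frac12\log_2K$ has probability at most $1/32$. By (1), the probability that block $b$ is light and $G$ contains its hidden label is at most
$$
\mathbb E\min\{1,3/|R_b|\}\le1/32+3/\sqrt K\le1/8.
$$
With probability at least $1/2$ there are at most $d/4$ such blocks. On this event, a successful $G$ would have at least $d/4$ light blocks in which it misses the hidden label.

For a new task from one of these blocks, $\theta$ is disjoint from $G$ with probability at least $1/8$, and the error is then $(1+\gamma)\varepsilon$. So $G$ fails on at least a $64\alpha\cdot\frac14\cdot\frac18=2\alpha$ fraction of tasks. Thus $G$ cannot be successful on this event.

**The confidence term.** Take $\mathcal Y=\{0,1\}$ and $\mathcal F=\{\{0\}\}$. If every task is the point mass at $0$, the output must be $\{0\}$ with probability at least $1-\delta$. This output is incorrect if instead a $2\alpha$ fraction of tasks are the point mass at $1$. Hence $(1-2\alpha)^N(1-\delta)\le\delta$, which gives $N\ge\ln(1/\delta)/(8\alpha)$.

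**Combining the bounds.** Let $\zeta=\eta+\alpha\varepsilon\gamma\le c_0:=2^{-28}$. Let $K$ be the largest integer allowed in at least one of Sections 5.2 and 5.3. Then
$$
(K+1)^2\ge\min\left\{\frac1{16\eta^2},\frac1{128\alpha\varepsilon\gamma}\right\}\ge\frac1{128\zeta}.
$$
So $K\ge1024$ and $K^3\ge128(K+1)^2\ge1/\zeta$. One of the two instances therefore needs $\Omega(d\ln(1/\zeta)/\alpha)$ tasks. Choosing the harder of that instance and the two-label instance proves the theorem. ∎

## C Proof of Theorem 3

### C.1 Standard Tools

**(T1)** Let $\nu$ be a probability measure and $s\in(0,1]$. A family of VC dimension at most $d$ can be partitioned into at most $(60/s)^d$ cells of $\nu$-diameter at most $s$. This follows from Haussler's covering bound $e(d+1)(2e/u)^d$ at radius $u=s/2$ [18].

**(T2)** For $M$ vectors $a\in[0,1]^b$ and independent uniform signs $\sigma_i$, we have $\mathbb E\max_a\sum_i\sigma_ia_i\le\sqrt{2b\ln M}$ [19, Theorem 3.3].

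**(T3)** Consider a class of binary losses with growth function $\Gamma$, and $m$ independent observations. With probability at least $1-\delta'$, every true mean $L$ and its empirical mean $\hat L$ satisfy [19, Theorem 5.1]
$$
|L-\hat L|\le2\sqrt{\max\{L,\hat L\}\ln(8\Gamma(2m)/\delta')/m}.
$$

**(T4)** Let $U_k\in[0,1]$ be a finite adapted sequence, with conditional means $\bar U_k$ given the past. Each of
$$
\sum U_k\le(1+\xi)\sum\bar U_k+\frac2\xi\ln\frac1{\delta'},\qquad \sum\bar U_k\le(1+\xi)\sum U_k+\frac2\xi\ln\frac1{\delta'}
$$
holds with probability at least $1-\delta'$. To see this, apply Markov's inequality to $\exp(\lambda\sum U_k-(e^\lambda-1)\sum\bar U_k)$ for $\lambda=\pm\xi$. This variable has mean at most one.

### C.2 Calibration

Given $(\theta_1,A_1)$, the count $nP_1(G^c)$ is binomial with success probability $\operatorname{err}_{\theta_1,A_1}(G)$. Suppose this error is at most $(1-\gamma)\varepsilon$ or greater than $\varepsilon$. By Chernoff's bound, $P_1(G^c)$ falls on the opposite side of $\bar\varepsilon$ with probability at most $e^{-n\gamma^2\varepsilon/8}\le\xi\alpha$. It follows that:

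- every $G$ with $L(G)\le(1-\xi)\alpha$ is $(\varepsilon,\alpha)$-correct;
- every set that qualifies for OPT has $L\le(1-\beta+\xi)\alpha$.

Condition on $\mathcal G$, and let $\Gamma$ be the growth function of $\{\ell(G,\cdot):G\in\mathcal G\}$. Suppose that
$$
m\ge\frac{4}{\xi^2\alpha}\ln\frac{16\,\Gamma(2m)}\delta.\tag{2}
$$
By (T3), with probability at least $1-\delta/2$, all candidates satisfy $|L-\hat L|\le\xi\sqrt{\alpha\max\{L,\hat L\}}$. If the smaller of $L,\hat L$ is at most $(1-2\xi)\alpha$, this forces the larger to be at most $\alpha$, and so $|L-\hat L|\le\xi\alpha$. Thus every passing candidate is $(\varepsilon,\alpha)$-correct, and every candidate with $L\le(1-3\xi)\alpha$ passes.

If no set qualifies for OPT, the size requirement is vacuous. Otherwise let $F^*$ attain OPT. It remains to verify (2), and to show that with probability at least $1-\delta/2$ some $G\in\mathcal G$ satisfies
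$$
L(G)\le(1-3\xi)\alpha,\qquad \mu(G)\le\mu(F^*)+\eta.\tag{3}
$$

**The case $\eta\le\alpha\varepsilon\gamma$.** Here $G=F^*$ satisfies (3). Sauer's lemma on the $2mn$ points, together with $\ln z\le z$, gives
$$
\ln\Gamma(2m)\le d\ln\frac{2emn}d\le d\ln\frac{16en}{\xi^2\alpha}+\frac{\xi^2\alpha m}8.
$$
So (2) holds for $m=\lceil C(d\ln(1/(\alpha\varepsilon\gamma))+\ln(1/\delta))/\alpha\rceil$, which has the required order.

**The case $\eta>\alpha\varepsilon\gamma$.** Put $\Delta=d\ln(1/\eta)$ and $m=\lceil C(\Delta+\ln(1/\delta))/\alpha\rceil$, which again has the required order. By (T1), $\ln|\mathcal G|=O(\Delta+\ln(1/\delta))$. So (2) holds when $C$ is large. The rest of the proof establishes (3) in this case.

### C.3 The Random Set Creates a Margin

**Lemma 4.** *Let $P$ be a distribution on $\mathcal W$ and let $V\subseteq\mathcal W$. Suppose $\varphi=\mathbb E_Z\,\ell(V\cup Z,P)>0$. Then there is a probability measure $\nu$ on $V^c$ such that $\nu(H)\ge\rho\varphi/4$ for every $H$ with $\ell(H,P)=0$.*

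*Proof.* Since $\varphi>0$, the deficit $a=P(V^c)-\bar\varepsilon$ is positive. Give each $w\notin V$ the weight $\omega(w)=\min\{P(w),a\}$, and give the points of $V$ weight zero. Let $S>0$ be the total weight. For every set $H$,
$$
\ell(V\cup H,P)=0\iff P(H\setminus V)\ge a\iff\omega(H)\ge a.
$$
In particular, $\varphi=\mathbb P\{\omega(Z)<a\}$.

The variable $\omega(Z)$ has mean $\rho S$ and variance at most $\rho aS$. If $\rho S\ge2a$, Chebyshev's inequality gives $\varphi\le4a/(\rho S)$. Otherwise the same bound is trivial. Set $\nu=\omega/S$. If $\ell(H,P)=0$, then $\ell(V\cup H,P)=0$, so $\nu(H)\ge a/S\ge\rho\varphi/4$. ∎

### C.4 A Leave-One-Out Bound

From now on, $\mathcal C$ is the cell of $\Pi_0$ that contains $F^*$.

**Lemma 5.** *Fix $P_1,\dots,P_k$, and let $e^*=\sum_i\ell(F^*,P_i)$. Let $u_i$ be the probability that Vote, run on $\mathcal C$ with $P_i$ left out, returns a set with loss one on $P_i$. Then*
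$$
\sum_{i=1}^ku_i^r\le(1+\xi)^3e^*+C\Delta.
$$

*Proof.* Fix $j\ge1$. Put $s=2^{-j}$ and $g=\rho s/4$, so that $\kappa_j=gs$. Let $I$ be a uniform subset of $[k]$. Conditioned on $i\notin I$, the set $H_I$ has the same law as in the run that leaves out $P_i$.

*Step 1: a Lipschitz surrogate.* For each $i$ and each cell $\mathcal D\in\Pi_j$ with $\mathbb P\{H_I\in\mathcal D\mid i\notin I\}>0$, define
$$
V_{i,\mathcal D}=\{w:\mathbb P\{w\in H_I\mid i\notin I,\ H_I\in\mathcal D\}\ge\kappa_j\},\qquad \varphi_{i,\mathcal D}=\mathbb E_Z\,\ell(V_{i,\mathcal D}\cup Z,P_i).
$$
The output of Vote contains $V_j\cup Z$. Hence
$$
u_i\le\mathbb E[\varphi_{i,\Pi_j(H_I)}\mid i\notin I].
$$

Call $(i,\mathcal D)$ *exposed* if $\varphi_{i,\mathcal D}$ is defined and exceeds $s$. For an exposed pair, let $\nu_{i,\mathcal D}$ be the measure from Lemma 4. For $H\in\mathcal D$, define
$$
\psi_i(H)=\begin{cases}\max\{0,\,1-\nu_{i,\mathcal D}(H)/g\}&\text{if }(i,\mathcal D)\text{ is exposed},\\0&\text{otherwise.}\end{cases}
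$$
These functions do not depend on the realization of $I$. Lemma 4 gives $0\le\psi_i(H)\le\ell(H,P_i)$.

For an exposed pair, $\nu_{i,\mathcal D}$ is supported outside $V_{i,\mathcal D}$. So given $i\notin I$ and $H_I\in\mathcal D$, the mean of $\nu_{i,\mathcal D}(H_I)$ is at most $\kappa_j$, and the mean of $\psi_i(H_I)$ is at least $1-s\ge\varphi_{i,\mathcal D}-s$. For a pair that is not exposed, the lower bound $\varphi_{i,\mathcal D}-s$ holds trivially. Therefore
$$
u_i\le s+\mathbb E[\psi_i(H_I)\mid i\notin I].\tag{4}
$$

*Step 2: summing over a set of tasks.* Fix $B\subseteq[k]$. Let $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise. These are independent uniform signs, and
$$
\sum_{i\in B}\mathbb E[\psi_i(H_I)\mid i\notin I]=2\,\mathbb E\sum_{i\in B\cap I}\psi_i(H_I)+2\,\mathbb E\sum_{i\in B}\sigma_i\psi_i(H_I).
$$
Since $\psi_i\le\ell(\cdot,P_i)$ and $H_I$ minimizes the loss on $I$ over $\mathcal C$, the first term is at most $2\,\mathbb E\sum_{i\in I}\ell(F^*,P_i)=e^*$.

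For the second term, take a cell $\mathcal D$, and let $\bar\nu$ be the average of $\nu_{i,\mathcal D}$ over the exposed pairs with $i\in B$. By (T1), split $\mathcal D$ into at most $(60/\kappa_j)^d$ pieces of $\bar\nu$-diameter at most $\kappa_j$. If there is no such pair, keep $\mathcal D$ whole. For $H,H'$ in the same piece,
$$
\sum_{i\in B}|\psi_i(H)-\psi_i(H')|\le|B|\kappa_j/g=s|B|.
$$
The total number of pieces is at most
$$
M_j=\left(\frac{60}{\rho s\kappa_j}\right)^d\left(\frac{60}{\kappa_j}\right)^d,\qquad\text{and}\qquad \ln M_j\le Cj\Delta.
$$
Apply (T2) to one representative of each piece. With (4), this gives for every $B$ and every $j\ge1$
$$
\sum_{i\in B}u_i\le e^*+3\cdot2^{-j}|B|+\sqrt{8|B|\ln M_j}.\tag{5}
$$

*Step 3: choosing the scale.* For $v\in(0,1)$, apply (5) with $B_v=\{i:u_i>v\}$ and $j=\lceil\log_2(6/(\xi v))\rceil$. Then $3\cdot2^{-j}\le\xi v/2$, and
$$
\sqrt{8|B_v|\ln M_j}\le\frac{\xi v|B_v|}2+\frac{4\ln M_j}{\xi v}.
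$$
It follows that $(1-\xi)v|B_v|\le e^*+C\Delta\ln(2/v)/v$. Since $r\ge4$,
$$
\sum_iu_i^r=\int_0^1rv^{r-1}|B_v|\,dv\le\frac{r}{(r-1)(1-\xi)}\,e^*+C\Delta.
$$
Finally, $r/(r-1)\le1+\xi$ and $1/(1-\xi)\le(1+\xi)^2$. ∎

### C.5 A Good Candidate with High Probability

**Error.** We follow the forward and reverse martingale argument of [14]. For $m<k\le2m$, let $G_k$ be the union of $r$ independent runs of Vote$(\mathcal C;P_1,\dots,P_{k-1})$. Let $U_k$ and $R_k$ be the means of $\ell(G_k,P_k)$ and $L(G_k)$ over the algorithm's randomness. Then $R_k=\mathbb E[U_k\mid P_1,\dots,P_{k-1}]$.

Let $\mathcal E_k$ be the $\sigma$-field generated by the multiset $\{P_1,\dots,P_k\}$ and by $P_{k+1},\dots,P_{2m}$. These $\sigma$-fields increase as $k$ decreases. The law of the output of Vote does not depend on the order of its tasks, so $U_k$ is $\mathcal E_{k-1}$-measurable.

A union has loss one only if each of its $r$ runs does. Exchangeability and Lemma 5 therefore give
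$$
\mathbb E[U_k\mid\mathcal E_k]\le\frac1k\Big((1+\xi)^3\sum_{i\le k}\ell(F^*,P_i)+C\Delta\Big).
$$
Summing over $k$, we get
$$
\sum_k\mathbb E[U_k\mid\mathcal E_k]\le(1+\xi)^3\sum_{i\le2m}a_i\,\ell(F^*,P_i)+C\Delta,\qquad a_i=\sum_{k=\max\{i,m+1\}}^{2m}\frac1k.
$$
Here $0\le a_i\le1$ and $\sum_ia_i=m$.

Apply (T4) three times with $\delta'=\delta/8$: to $U_k$ in forward order, to $U_k$ in reverse order, and to the independent variables $a_i\ell(F^*,P_i)$. With probability at least $1-3\delta/8$,
$$
\frac1m\sum_kR_k\le(1+\xi)^6L(F^*)+\frac{C(\Delta+\ln(1/\delta))}m\le(1+\xi)^6(1-\beta+2\xi)\alpha,\tag{6}
$$
provided that the constant in $m$ is large enough.

Condition on tasks for which (6) holds. The left side of (6) is the mean of $L(G)$ for one candidate $G$ from $\mathcal C$. Since $\beta=20\xi$,
$$
(1+\xi)^7(1-\beta+2\xi)\le e^{-11\xi}\le1-3\xi.
$$
By Markov's inequality, $L(G)\le(1-3\xi)\alpha$ with probability at least $\xi/(1+\xi)\ge\xi/2$.

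**Size.** In one run of Vote, the definition of $V_j$ gives
$$
\mu(V_j\setminus H_J)\le\kappa_j^{-1}\,\mathbb E_I[\mu(H_I\setminus H_J)\mid H_I\in\Pi_j(H_J)]\le\rho2^{-j}.
$$
Also $\mu(H_J\setminus F^*)\le\rho$ and $\mathbb E\mu(Z)=\rho$. So a candidate satisfies $\mathbb E\mu(G\setminus F^*)\le3r\rho=\xi\eta/4$. By Markov's inequality, $\mu(G)>\mu(F^*)+\eta$ with probability at most $\xi/4$.

Thus each candidate from $\mathcal C$ satisfies (3) with probability at least $\xi/4$. Given the tasks, the $\lceil4\xi^{-1}\ln(8/\delta)\rceil$ candidates are independent, so all of them violate (3) with probability at most $\delta/8$. Together with (6), some candidate satisfies (3) with probability at least $1-\delta/2$. This completes the proof of Theorem 3. ∎
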